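# The Worst-Case Limits of Dual Feasible Function Lower Bounds for Bin Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Most fast lower bounds for the Bin Packing problem try a list of dual feasible functions, fixed before the items are known, and keep the best value. We determine how far this method can go. Say that the list has $d$ parameters if, for bin capacity $V$, it holds at most $V^d(\log V)^{O(1)}$ functions. The supremum of the asymptotic worst-case ratio is exactly $2/3$ with no parameter, exactly $6/7$ with one, and $1-\Theta(1/d)$ with $d$. The loss remains $\Omega(1/d)$ when the functions are combined with the Martello–Toth reductions for bins of at most three items, and when instances rounded to a bounded number of volumes are solved exactly. We also give a closed-form bound with ratio $4/5$ that is computed in linear time after sorting.

**Keywords:** Bin Packing, lower bounds, dual feasible functions, worst-case analysis

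## 1 Introduction

An instance $I$ of the *Bin Packing* (BP) problem consists of an integer capacity $V$ and $n$ items with volumes $v_i\in\{1,\dots,V\}$. Its optimum $OPT(I)$ is the least number of bins of capacity $V$ that can hold the items.

Algorithms for routing, loading and design problems must estimate this optimum many times. They therefore use *fast* lower bounds, which cost no more than sorting. The standard construction replaces the volumes by the values of a dual feasible function, adds them, and repeats this for every function of a list. Fekete and Schepers [6] reached the asymptotic ratio $3/4$ in this way, with functions that depend on one threshold volume. Crainic, Perboli, Pezzuto and Tadei [3] combined these functions with dominance reductions. Their bounds perform better in experiments, but their guarantee is again $3/4$.

This paper asks whether $3/4$ is a limit of the method or only of the functions tried so far. A parameter that ranges over the volumes multiplies the length of a list by $V$. Accordingly, a *$d$-parameter family* assigns to each capacity $V$ a list of at most $V^d(\log V)^{O(1)}$ dual feasible functions. The functions are arbitrary, but the list may not depend on the items. Let $r_d$ be the supremum of the asymptotic worst-case ratios of such families. Our main result is

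$$r_0=\frac23,\qquad r_1=\frac67,\qquad 1-\frac1{2d+3}\le r_d\le 1-\frac1{48d+25}\quad(d\ge0). \tag{1}$$

Thus, for fixed small $\varepsilon$ and large $V$, ratio $1-\varepsilon$ takes $V^{\Theta(1/\varepsilon)}$ functions.

Three further results complete the picture.

- Adding one family of step functions to the bound of [6] gives a closed-form fast bound with ratio exactly $4/5$. We know of no earlier closed-form fast bound with a proved ratio above $3/4$.
- The loss $\Omega(1/d)$ persists, with another constant, when the reduction techniques of [3] are allowed.
- The bounds of [3] that use the functions of [6] have ratio exactly $3/4$ for every number $p\ge2$ of iterations. The proof in [3] covers $p=2$.

Section 2 reviews existing bounds. Section 3 defines the new ones, and Section 4 analyzes their worst case. Section 5 proves the limits of the method.

## 2 Existing Lower Bounds for the BP Problem

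A function $f:\{0,\dots,V\}\to[0,1]$ is a *dual feasible function* (DFF) if $\sum x_i\le V$ implies $\sum f(x_i)\le1$, with repetitions allowed. The same definition applies to functions on $[0,1]$, after volumes are divided by $V$. Write $f(I)=\sum_i f(v_i)$. A list $\mathcal F$ of DFFs gives the lower bound

$$L_{\mathcal F}(I)=\max_{f\in\mathcal F}\lceil f(I)\rceil .$$

### 2.1 Fast lower bounds

The volume bound $L_1$ uses the single function $x/V$. For normalized volumes and $0\le\xi\le1/2$, let

$$U^{(\xi)}(x)=\begin{cases}0&x<\xi\\ x&\xi\le x\le1-\xi\\ 1&x>1-\xi,\end{cases}
\qquad
u^{(k)}(x)=\begin{cases}x&(k+1)x\in\mathbb Z\\ \lfloor(k+1)x\rfloor/k&\text{otherwise.}\end{cases}$$

The functions $U^{(\xi)}$ give the bound $L_2$ of Martello and Toth [10], which has ratio $2/3$. Adding $u^{(k)}\circ U^{(\xi)}$ for $k=2,\dots,p$ gives the bound $L_{FS}^{*(p)}$ of [6]. It guarantees $3/4$ and takes time $O(pn)$ after sorting. For fixed $p$, both are one-parameter families.

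The dominance criteria D1, D2 and D3 [3, 10] fix a bin of an optimal solution and remove its items. We need only their precondition: either two items fill a bin exactly, or some item belongs to no feasible set of more than three items.

The bound $LB_{TRLB_{FS}}^{(p)}$ of [3] applies D1 and D2 and then $L_{FS}^{*(p)}$. It returns the larger of the result and the optimum for the items above $1/3$. The bound $LB_{DFFR}^{*(p)}$ also rounds the unreduced items by each $u^{(k)}$, $k\le p$. It then bounds the rounded instance, which has at most $2k+1$ distinct volumes, with the help of all three criteria.

Many other DFFs are surveyed in [2]. The worst case of individual functions is studied in [11].

### 2.2 Other lower bounds

Let $L_{cg}$ be the value of the linear relaxation of Gilmore and Gomory [8], in which patterns may repeat volumes freely. Karmarkar and Karp [9] proved that

$$OPT(I)\le L_{cg}(I)+O(\log^2 OPT(I)). \tag{2}$$

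By duality, $L_{cg}(I)$ is the maximum of $f(I)$ over all DFFs. Every DFF is dominated by a *maximal* one. A maximal DFF is nondecreasing and satisfies [1]

$$f(0)=0,\qquad f(x)+f(y)\le f(x+y)\quad(x+y\le V),\qquad f(x)+f(V-x)=1. \tag{3}$$

For fixed $\varepsilon$, ratio $1-\varepsilon$ can be reached in linear time by solving a linear program built from the instance [7]. The limits proved here therefore concern fixed lists, and are not bounds on running time.

A list of DFFs is also an approximate description of a knapsack polytope in its original variables. The closest work in that setting is by Faenza and Sanità [5]. They prove a superpolynomial lower bound for 0-1 knapsacks, and an upper bound by rounding coefficients geometrically. Their lower bound uses the 0-1 restriction, which is absent here. Geometric rounding gives lists of length $V^{O(\varepsilon^{-1}\log(1/\varepsilon))}$, and (1) shows that the logarithm is unnecessary.

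## 3 New Lower Bounds

### 3.1 A closed-form fast lower bound

Volumes are normalized in this subsection. For $1/4<\xi\le1/3$, define

$$\psi_\xi(x)=\begin{cases}0&x<\xi\\ 1/3&\xi\le x\le1-2\xi\\ 1/2&1-2\xi<x\le1/2\\ 1-\psi_\xi(1-x)&x>1/2,\end{cases}$$

and let

$$LB_\psi(I)=\max\Big\{L_{FS}^{*(3)}(I),\ \max_\xi\lceil\psi_\xi(I)\rceil\Big\}.$$

**Theorem 1** *$LB_\psi$ is a valid lower bound, computable in time $O(n)$ when the items are sorted.*

**Proof.** Consider the items of positive value in one bin. Each exceeds $1/4$. If one has volume $x>1/2$, there is at most one other, and its value is at most $\psi_\xi(1-x)$. Otherwise there are at most two, each of value at most $1/2$, or there are three, each of volume at most $1-2\xi$ and hence of value $1/3$. So $\psi_\xi$ is a DFF.

As $\xi$ varies, $\psi_\xi(v_i)$ can change only at $v_i$, $1-v_i$, $v_i/2$ and $(1-v_i)/2$. These points form four sorted sequences. We merge them and update the sum in one sweep. ■

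### 3.2 Anchored families

Volumes are integers again. Fix an even integer $K\ge2$ and a positive integer $R$, and put $\tau=1/(K+4)^2$. A volume is *small* if it is at most $V/(K+1)$, *big* if it exceeds $V/2$, and *medium* otherwise.

Let $A$ be a finite set of real numbers, called *anchors*, that contains $V/2$ and $V/(K+1)$. We use a discrete form of the classical Whitney decomposition. A dyadic interval $J=\{a2^i,\dots,(a+1)2^i-1\}$ is *fine* if

$$\operatorname{diam}J\le\tau\operatorname{dist}(x,A)\qquad\text{for all }x\in J. \tag{4}$$

The *cells* of $A$ are the maximal fine dyadic intervals that meet $\{0,\dots,V\}$. They are disjoint and cover this set. A cell with more than one point has no anchor in its convex hull. In particular, no cell mixes small, medium and big volumes. We write $x^+$ for the largest point of the cell of $x$.

Call $\varphi:\{0,\dots,\lfloor V/2\rfloor\}\to[0,1]$ *feasible* if $\sum x_i\le V$ implies $\sum\varphi(x_i)\le1$. Its *completion* extends it to big volumes by

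$$\varphi(y)=1-\max\Big\{\sum\varphi(x_i):\ \sum x_i\le V-y\Big\}.$$

The completion is a DFF, because a bin holds at most one big item. Let $\mathcal C(A)$ be the set of completions of all feasible nondecreasing functions that are constant on cells and take values in $\{0,1/R,\dots,1\}$.

We define two lists, each of which also contains $x/V$.

- For $\mathcal G_{d,R}$, take $K=2d+2$. The list is the union of the sets $\mathcal C(\{V/2,V/(K+1),q_1,\dots,q_d\})$ over all $q_1,\dots,q_d\in\{0,\dots,V\}$.
- For $\mathcal H_R$, take $K=6$. The list is the union of the sets $\mathcal C(A(\theta))$ over $\theta\in\{0,\dots,V\}$, where

$$A(\theta)=\Big\{\frac{uV+a\theta}{b}:\ u\in\{0,\tfrac12,1\},\ a,b\in\mathbb Z,\ |a|\le6,\ 1\le|b|\le7\Big\}.$$

**Theorem 2** *For fixed $d$ and $R$, $\mathcal G_{d,R}$ is a $d$-parameter family and $\mathcal H_R$ is a one-parameter family.*

**Proof.** The parent of a cell of length $2^i$ is not fine, so it has a point within $2^{i+1}/\tau$ of an anchor. Hence there are $O(|A|/\tau)$ cells of each length, and $O(\log V)$ cells in all. A member of $\mathcal C(A)$ is determined by the cells at which it first reaches each of $R$ levels. Thus $|\mathcal C(A)|=O(\log^R V)$. ■

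## 4 Asymptotic Worst-Case Analysis of the New Lower Bounds

**Definition 3** *The asymptotic worst-case ratio of a lower bound $L$ is*

$$r_\infty(L)=\lim_{s\to\infty}\ \inf\{L(I)/OPT(I):\ OPT(I)\ge s\},$$

*where $I$ ranges over instances of all capacities.*

Each proof in this section takes a maximal DFF and dominates a multiple of it by a convex combination of functions from the list. On any instance, one of those functions does at least as well as the combination.

### 4.1 The closed-form bound

**Theorem 4** *Every instance satisfies $LB_\psi(I)\ge\frac45L_{cg}(I)$, and $r_\infty(LB_\psi)=4/5$.*

**Proof.** By scaling, assume $V\ge4$. Normalize the volumes to $X=\{0,1/V,\dots,1\}$, and let $f$ be a maximal DFF on $X$. We construct a nonnegative combination $G$ of the functions used by $LB_\psi$, with total weight $5/4$, such that

$$f(x)\le G(x)\le f(x)+\tfrac14\qquad(x\in X,\ x<\tfrac12). \tag{5}$$

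All these functions are symmetric as in (3), so $G(x)+G(1-x)=5/4$. Then (5) gives $G\ge f$ on all of $X$, which proves the first claim.

*Two inequalities.* Let $\sigma$ be the maximum of $f(x)/x$ on $X\cap(0,1/4]$, attained at $y$. Put $e(x)=f(x)-\sigma x$ and $c=5/4-\sigma$.

Given volumes $x_i$ that fit in a bin, add copies of $y$ until the free space $g$ is less than $y$. Since $e(y)=0$ and $\sigma y=f(y)\le1/4$, dual feasibility gives

$$\sum e(x_i)\le1-\sigma+\sigma g\le c. \tag{6}$$

We also have

$$2e(x)+e(x')\le c\qquad\text{if } \tfrac13<x<\tfrac12,\quad x'>\tfrac14,\quad x+2x'\le1. \tag{7}$$

To see this, apply (6) to $\{x,x\}$ and to $\{x,x',x'\}$, with free spaces $g_1$ and $g_2$. Adding with weights $3/4$ and $1/2$ gives

$$2e(x)+e(x')\le\tfrac54(1-\sigma)+\sigma\big(\tfrac34g_1+\tfrac12g_2\big).$$

Note that $g_2<1/2-x$. If $x\ge3/8$, then $g_1<1/4$ and $g_2<1/8$. If $x<3/8$, at least one copy of $y$ was added to $\{x,x\}$, so $g_1<(1-2x)/2$ and both free spaces are below $1/6$. In either case $\frac34g_1+\frac12g_2\le\frac14$, which proves (7).

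*Construction of $G$.* For $0\le\xi\le1/2$, let

$$M(\xi)=\max\{e(x):x\in X,\ x\le\xi,\ x<\tfrac12\}.$$

This function vanishes on $[0,1/4]$. Put $e_1=M(1/3)$, $e_2=M(1/2)$ and $t=\max\{0,e_1+2e_2-c\}$. By (6), $3e_1\le c$ and $2e_2\le c$. Hence $t\le e_1\le e_2-t/2$.

Split $\min\{M,e_2-t/2\}$ into three nondecreasing step functions.

1. The part $\min\{M,e_1-t\}$ jumps only in $(1/4,1/3]$. For a jump of size $s$ at $\xi$, take $u^{(3)}\circ U^{(\xi)}$ with weight $3s$.
2. The part $T=\min\{M,e_1\}-\min\{M,e_1-t\}$ also jumps only in $(1/4,1/3]$. For a jump of size $s$ at $\xi$, take $\psi_\xi$ with weight $3s$.
3. The remaining part jumps only in $(1/3,1/2)$. For a jump of size $s$ at $\xi$, take $u^{(2)}\circ U^{(\xi)}$ with weight $2s$.

Add the identity $U^{(0)}$ with weight $\sigma$. The weight used so far is $\sigma+e_1+2e_2-t\le5/4$. Give the rest to $U^{(1/2)}$, which vanishes below $1/2$. For $x<1/2$, we obtain

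$$G(x)=\sigma x+\min\{M(x),e_2-\tfrac t2\}+\tfrac12\Big(t-T\big(\tfrac{1-x}2\big)\Big).$$

The last term comes from the second step of the functions $\psi_\xi$, and lies in $[0,t/2]$. If $t=0$ or $x\le1/3$, then $G(x)=\sigma x+M(x)$.

*Left side of (5).* This is clear if $M(x)\le e_2-t/2$. Otherwise $x>1/3$, $t>0$, and

$$G(x)-\sigma x=e_2-\tfrac12T\big(\tfrac{1-x}2\big).$$

If this value of $T$ is zero, we are done. If not, it equals $e(x')-e_1+t$ for some $x'$ with $1/4<x'\le(1-x)/2$. Then $G(x)-\sigma x=(c-e(x'))/2\ge e(x)$ by (7).

*Right side of (5).* Let $x'\le x$ be the largest point attaining $M(x)$. Superadditivity gives $e(x'+y)\ge e(x')$, so $x-x'<y$. Therefore

$$\sigma x+M(x)=f(x')+\sigma(x-x')\le f(x)+\tfrac14 .$$

It remains to consider $t>0$ and $x>1/3$. Let $x_1\le1/3$ and $x_2<1/2$ attain $e_1$ and $e_2$. Since $e_1+2e_2>c$, inequality (6) forces $x_1+2x_2>1$. Hence $f(x_1)+2f(x_2)>5/4$. As $f(x_1)\le1/3$ and $f(x_2)\le1/2$, we get $f(x_1)>1/4$ and $f(x_2)>3/8$.

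If $x\le x_2$, then $G(x)\le\sigma x_2+e_2\le1/2<f(x)+1/4$. If $x>x_2$, then $G(x)\le5/8<f(x)+1/4$. This proves (5).

By (2), the ratio is at least $4/5$. Instances whose items all have volume $1/5+\delta$, with $\delta\to0$, show that it is no larger. ■

### 4.2 Families with $d$ parameters

Fix a maximal DFF $f$ on $\{0,\dots,V\}$. The *rise* of an integer interval $[a,b]$ is $f(b)-f(a)$. For an anchor set $A$, let

$$s_A(z)=\max\Big\{\sum f(x_i^+):\ x_i\text{ medium},\ \sum x_i\le z\Big\}.$$

**Lemma 5** *Let $\mathcal F$ contain $x/V$. Suppose that for every maximal DFF $f$ there is a random anchor set $A$, with $\mathcal C(A)\subseteq\mathcal F$, such that*

$$s_A(V)\le1+\tfrac1K\ \text{ always},\qquad \mathbb E\,s_A(z)\le f(z)+\tfrac1K\ \text{ for all }z<V/2. \tag{8}$$

*Then $r_\infty(L_{\mathcal F})\ge K/(K+1)-K/R$.*

**Proof.** Put $\kappa=K/(K+1)$. Let $\varphi_A$ be zero on small volumes. On medium volumes, let it be $\kappa f(x^+)$ rounded down to a multiple of $1/R$. By (8) it is feasible, so its completion belongs to $\mathcal C(A)$.

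On medium volumes, $\varphi_A\ge\kappa f-1/R$. For a big volume $y$,

$$\mathbb E\,\varphi_A(y)\ge1-\kappa\big(f(V-y)+1/K\big)=\kappa f(y).$$

Let $I'$ consist of the items of $I$ that are not small, and choose $f$ with $f(I')=L_{cg}(I')$. Since $|I'|\le K\cdot OPT(I')$,

$$L_{\mathcal F}(I)\ge\kappa L_{cg}(I')-\tfrac KR\,OPT(I').$$

Small items are treated as in [4, 7]: add them by First Fit to an optimal packing of $I'$. If no bin is opened, then $OPT(I)=OPT(I')$ and (2) applies. Otherwise all bins but one are filled beyond $\kappa V$, so $L_1(I)\ge\kappa(OPT(I)-1)$. ■

The next lemma shows that rounding to cells can create a large excess only when every item lies near a steep part of $f$.

**Lemma 6** *Let $x_1,\dots,x_m$ be medium volumes with sum at most $z\le V$. Suppose that their excess $\alpha=\sum f(x_i^+)-f(z)$ is positive. Put*

$$S=\sum x_i^+,\qquad \rho=\max_i\operatorname{dist}(x_i,A),\qquad w=K\tau\rho .$$

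*Then $\rho>0$ and $\sum x_i\le z<S\le\sum x_i+w$. Moreover, for each $i$, some interval contained in $[0,V/2]\cap[x_i-w,x_i+w]$ has rise at least $\alpha$.*

**Proof.** If $S\le z$, superadditivity would give $\alpha\le0$. Also $m\le K$, and $x_i^+-x_i\le\tau\rho$ by (4). This proves the first assertion.

We have $S-z\le w<V/(K+1)<x_i$. Replacing $x_i^+$ by $x_i^+-(S-z)$ makes the total volume $z$, and hence the total value at most $f(z)$. So the interval $[x_i^+-(S-z),\,x_i^+]$ has the required properties. ■

For $j=1,\dots,K/2-1$, define

$$q_j=\min\{x:f(x)>j/K\}.$$

Every interval $[a,b]\subseteq[0,V/2]$ of rise greater than $1/K$ contains some $q_j$. Indeed, $f(b)\le1/2$, so $j=\max\{1,\lceil Kf(a)\rceil\}$ is at most $K/2-1$, and $f(a)\le j/K<f(b)$.

**Theorem 7** *$r_\infty(L_{\mathcal G_{d,R}})\ge1-\frac1{2d+3}-\frac{2d+2}R$.*

**Proof.** Take $A=\{V/2,V/(K+1),q_1,\dots,q_d\}$. Suppose that some medium volumes have excess greater than $1/K$. By Lemma 6, each lies within $w$ of some $q_j$. Then $0<\rho\le K\tau\rho$, which is impossible. So (8) holds and Lemma 5 applies. ■

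### 4.3 The optimal one-parameter family

Now let $K=6$, so $\tau=1/100$. Theorem 7 approaches $6/7$ with the two parameters $q_1$ and $q_2$. We show that one suffices. If several items near these points nearly fill a bin, they satisfy an approximate linear relation, and $A(\theta)$ contains the solutions of such relations. The remaining case, one medium item beside a big item, is handled by choosing $\theta$ at random.

**Lemma 8** *For $j=1,2$, let $J_j\subseteq\{0,\dots,V\}$ be an interval that contains a point $\theta_j$ and lies within one cell of $A(\theta_{3-j})$. Let $\beta\ge0$ be such that every interval in $[0,V/2]$ of rise greater than $\beta$ meets $J_1\cup J_2$. Let $\theta\in J_1\cup J_2$, and let $z=V$ or $z<V/2$. Then, for the anchors $A(\theta)$, any two or more medium volumes with sum at most $z$ have excess at most $\beta$.*

**Proof.** Suppose that the excess is greater than $\beta$, and use the notation of Lemma 6. Each $x_i$ lies within $w$ of some $J_{j(i)}$. Choose a point $t\in[z,S]$ and a number $u$ as follows.

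1. If $z=V$, take $t=V$ and $u=1$.
2. If $z<V/2<S$, take $t=V/2$ and $u=1/2$.
3. Otherwise $[z,S]\subseteq[0,V/2]$, and its rise exceeds $\beta$ by superadditivity. Take $t$ in some $J_{j_0}$, and $u=0$.

In every case, $|t-\sum x_i|\le w$.

In the third case, $j_0$ differs from every $j(i)$. If $j_0=j(i)$, the volumes other than $x_i$ would total at most $2w+\operatorname{diam}J_{j_0}\le13\tau V<V/7$. But there is at least one such volume, and it is medium.

Let $m_j$ be the number of indices $i$ with $j(i)=j$, except that $m_{j_0}=-1$ in the third case. Let $\Delta$ be the largest diameter of an interval $J_j$ with $m_j\ne0$, and put

$$D=|m_1\theta_1+m_2\theta_2-uV|.$$

There are at most six items, so $D\le7(w+\Delta)$.

If $m_j\ne0$, the anchor $(uV-m_{3-j}\theta_{3-j})/m_j$ of $A(\theta_{3-j})$ is within $D$ of $\theta_j$. Hence $\Delta\le\tau D$ by (4). Together, these inequalities give $D\le8w$ and $\Delta\le0.08w$.

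Next, if $m_j\ne0$, then $\theta_j$ is within $D+6\Delta$ of $A(\theta)$. When $\theta\in J_j$, use the anchor $\theta$. When $\theta\in J_{3-j}$, use the anchor $(uV-m_{3-j}\theta)/m_j$.

Each $x_i$ is within $w+\Delta$ of $\theta_{j(i)}$. Therefore

$$\rho\le w+D+7\Delta\le10w=0.6\rho,$$

which contradicts $\rho>0$. ■

**Lemma 9** *Consider a finite binary tree with node weights $H\ge0$. Suppose that leaves have weight zero, and that every other node has two children and weighs at least their sum. For leaves $z\ne\theta$, let $B(z,\theta)$ be the highest node whose subtree contains $z$ but not $\theta$, and let $B(z,z)=z$. Then there is a random leaf $\theta$ such that, for every leaf $z$,*

$$\mathbb E\,H(B(z,\theta))\le\tfrac13H(\mathrm{root}).$$

**Proof.** We use induction. Let the children of the root have weights $a\ge b$. The case $a=0$ is trivial. Otherwise, enter the lighter child with probability $p=b/(2a)$ and the heavier child with probability $1-p$, and continue by induction.

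For $z$ under the heavier child, the expectation is at most

$$pa+(1-p)\frac a3=\frac{a+b}3 .$$

For $z$ under the lighter child, it is at most

$$(1-p)b+p\,\frac b3=\frac{a+b}3-\frac{(a-b)^2}{3a}.\qquad■$$

**Theorem 10** *$r_\infty(L_{\mathcal H_R})\ge\frac67-\frac6R$.*

**Proof.** We verify (8). A single medium item has no positive excess when $z=V$. When $z<V/2$, its excess is at most the rise of the cell of $z$.

Lemma 8 applies with $J_j=\{q_j\}$ and $\beta=1/6$. Suppose that, for $j=1$ or $j=2$, all cells of $A(q_j)$ below $V/2$ have rise at most $1/6$. Then $A=A(q_j)$ satisfies (8).

Otherwise, each $A(q_j)$ has a cell below $V/2$ of rise greater than $1/6$. This cell cannot contain the anchor $q_j$, so it contains $q_{3-j}$. Thus there are intervals $J_1,J_2$ below $V/2$, with rises $h_1,h_2>1/6$, and points $\theta_j\in J_j$, such that $J_j$ is a cell of $A(\theta_{3-j})$.

Among all such pairs of intervals, choose one of greatest total length. The two intervals are disjoint, because $1\le\operatorname{diam}J_j\le\tau|\theta_1-\theta_2|$.

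For every $\theta\in J_1\cup J_2$, both intervals are unions of cells of $A(\theta)$. If not, since all the intervals are dyadic, some cell of $A(\theta)$ strictly contains some $J_j$. This is impossible when $\theta\in J_j$, because $\{\theta\}$ is a cell. When $\theta\in J_{3-j}$, replacing $J_j$ by that cell and $\theta_{3-j}$ by $\theta$ would give a longer pair.

Put $\beta=1/2-h_1-h_2$, so $0\le\beta<1/6$. An interval in $[0,V/2]$ that misses $J_1\cup J_2$ has rise at most $\beta$. Hence Lemma 8 applies again, and $s_{A(\theta)}(V)\le1+\beta$ for every $\theta\in J_1\cup J_2$.

Form a tree whose root has children $J_1$ and $J_2$, each subdivided dyadically down to single points. Give an interval $B$ the weight $H(B)=\max\{0,\operatorname{rise}(B)-\beta\}$. Give the root the weight

$$H(J_1)+H(J_2)=\tfrac12-3\beta .$$

These weights satisfy Lemma 9. Choose $\theta$ accordingly.

Let $z<V/2$. If $z\notin J_1\cup J_2$, its cell misses both intervals, so $s_{A(\theta)}(z)\le f(z)+\beta$. If $z\in J_1\cup J_2$, its cell lies in $B(z,\theta)$, so

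$$\mathbb E\,s_{A(\theta)}(z)-f(z)\le\beta+\mathbb E\,H(B(z,\theta))\le\beta+\tfrac13\big(\tfrac12-3\beta\big)=\tfrac16 .$$

Lemma 5 completes the proof. ■

## 5 Limits of Dual Feasible Functions and Reductions

Replacing a DFF $f$ by $x\mapsto\max_{x'\le x}f(x')$ preserves dual feasibility, lowers no value and creates no new value. We may therefore assume that the functions are nondecreasing.

Fix $\eta>0$, and say that $f$ *sees* the volume $x$ if $f(x)-f(x-1)>\eta$. A function sees at most $1/\eta$ volumes. The instances below contain groups of items that exceed the capacity by one unit. Such a group has value at most $1+\eta$ unless the function sees all its volumes.

### 5.1 Zero and one parameter

**Theorem 11** *Lists of length $o(V)$ have ratio at most $2/3$. Lists of length $o(V^2)$ have ratio at most $6/7$.*

**Proof.** In the first case, for large $V$, some $x\in(V/3,V/2]$ is seen by no function of the list. Take $N$ copies each of $x$ and $V+1-x$. The optimum is at least $3N/2$, while every function gives at most $(1+\eta)N$.

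In the second case, each function sees both members of at most $\eta^{-2}$ pairs. So for large $V$ there are integers $b\in[0.29V,0.30V]$ and $c\in[0.16V,0.17V]$ such that no function sees both. Take $N$ copies each of $a=V+1-b-c$, $b$ and $c$. Again every function gives at most $(1+\eta)N$.

Give $a,b,c$ the weights $4,2,1$. Beside an item $a$, a bin has room for at most one $b$, or else at most two $c$. Among the other combinations, each of

$$4b,\qquad 3b+c,\qquad 2b+3c,\qquad b+5c,\qquad 7c$$

exceeds $V$. Thus every bin has weight at most $6$, and $OPT\ge7N/6$.

In both cases, let $N\to\infty$ and then $\eta\to0$. ■

### 5.2 Any number of parameters, with reductions

A *rounding-reduction bound* is the maximum of the values returned by $P$ *branches*. Each branch applies to the volumes a sequence of DFFs that depends only on $V$. At any stage it may discard items and apply D1, D2 and D3, as often as it likes.

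A branch returns the number of bins it has fixed plus $L_1$ of the remaining items. If the composition of its functions takes at most $q$ values, it may replace $L_1$ by any valid bound, including the optimum. Here $q\ge1$, and both $P$ and $q$ may depend on $V$.

For fixed $p$, the bounds $LB_{TRLB_{FS}}^{(p)}$ and $LB_{DFFR}^{*(p)}$ have this form with $P=O(V)$ and bounded $q$. So does the bound $L_3$ of [10].

**Theorem 12** *Fix $d\ge0$.*

*(a) Lists of length $o(V^{d+1})$ have ratio at most $1-1/(48d+25)$.*

*(b) Rounding-reduction bounds with $Pq^{d+1}=o(V^{d+1})$ have ratio at most $1-1/(480d+241)$.*

**Proof.** Take $h=3$ for (a) and $h=5$ for (b). For large $V$, set

$$k=2d+1,\qquad W=\lfloor V/(8h^4)\rfloor,\qquad M=hW,$$

$$c=\lfloor V/h\rfloor-M,\qquad b=c-M,\qquad a=V-b-(h-2)c.$$

Choose integers $1\le x_1<\dots<x_k\le W$. The instance has $N$ copies of each $a_i=a+x_i$ and of each $b_i=b-x_i$. It also has $(h-2)kN$ *fillers*. Of these, $(d+1)N$ have volume $c+1$ and the rest have volume $c$.

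All volumes lie between $V/h-3M$ and $V/h+2hM$, and hence in $(V/(h+1),V/(h-1)]$. So a bin holds at most $h$ items.

*The optimum.* Put $\lambda=1/(2kh(h-1))$ and $\mu=\lambda/(h-2)$. Assign weights as follows.

| Volume | $a_i$ | $b_j$ | $c$ | $c+1$ |
|---|---|---|---|---|
| Weight | $\frac1h+\lambda(k+i)$ | $\frac1h-\lambda(k+j-1)$ | $\frac1h-\mu$ | $\frac1h$ |

No weight exceeds $1/(h-1)$, so a bin with fewer than $h$ items has weight at most $1$. For $h$ items, there are five cases.

1. There is no $a$-item. Then every weight is at most $1/h$.
2. There are at least two $a$-items. They do not fit, since $2a+(h-2)(b-W)\ge V+4M-(h-2)W>V$.
3. There is one $a$-item and no $b$-item. They do not fit, since $a+(h-1)c=V+M$.
4. There is one $a$-item and at least two $b$-items. The weight is at most $1+2k\lambda-2k\lambda=1$.
5. The items are $a_i$, $b_j$ and $h-2$ fillers, of which $t$ have volume $c+1$. They fit only if $x_i+t\le x_j$. This requires $i\le j$, and $i<j$ when $t\ge1$. The weight is $1+\lambda(i-j)+\mu t\le1$.

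Adding the weights of all items gives

$$OPT\ge kN+\mu(d+1)N\ge(1+\mu/2)\,kN. \tag{9}$$

*A nearby packing.* Choose any $d+1$ indices $i$, and decrease their items $a_i$ by one unit. The new instance fits in $kN$ bins. Each pair $(a_i-1,b_i)$ takes one filler of volume $c+1$, and all remaining places take fillers of volume $c$.

Since $k=2d+1$, a function that sees at most $d$ of the $a_i$ misses at least $d+1$ of them. Such a function therefore satisfies

$$f(I)\le(1+\eta)\,kN. \tag{10}$$

*Choice of the $x_i$.* Choose them as a uniformly random $k$-subset of $\{1,\dots,W\}$. A function that sees at most $Q\le W$ volumes sees more than $d$ of the $a_i$ with probability at most

$$\binom{2d+1}{d+1}(Q/W)^{d+1}\le(4Q/W)^{d+1}. \tag{11}$$

For (a), take $Q=1/\eta$. For large $V$, a union bound gives a choice for which (10) holds for the whole list. Here $\mu/2=1/(48d+24)$. Compare (9) with (10), and let $N\to\infty$ and then $\eta\to0$.

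For (b), all volumes are at most a quarter of the capacity, and this remains true after any DFF. So D1, D2 and D3 cannot apply while four or more items remain. A branch that applies one of them returns at most $3$.

For the other cases, consider the composed function of each branch, made nondecreasing as above. If it takes at most $q$ values, say that it sees every volume at which it increases. By (11) with $Q=\max\{q,1/\eta\}$, we can choose the $x_i$ so that no composed function sees more than $d$ of the $a_i$.

Branches that end with $L_1$ then return at most $\lceil(1+\eta)kN\rceil$. In the remaining branches, $a_i$ and $a_i-1$ have the same image for $d+1$ indices. The rounded instance thus fits in $kN$ bins, and no valid bound computed from it exceeds $kN$. Now $\mu/2=1/(480d+240)$, and we conclude as before. ■

Theorems 2, 7, 10, 11 and 12(a), with $R\to\infty$, prove (1).

### 5.3 The existing reduction bounds

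**Theorem 13** *For every fixed $p\ge2$, the bounds $LB_{TRLB_{FS}}^{(p)}$ and $LB_{DFFR}^{*(p)}$ have ratio exactly $3/4$.*

**Proof.** Both ratios are at least $3/4$ by [3, Theorem 5].

For the converse, normalize the volumes and take a rational $\delta$ with $0<\delta<1/(9(p+1))$. Use $2N$ items of volume $x=1/3+3\delta$, $N$ items of volume $y=1/3-\delta$, and two items of volume $\delta$. The function $\psi_y$ shows that $OPT\ge4N/3$.

No two items fill a bin, and every item belongs to a feasible set of three items. So D1 and D2 do not apply. The items above $1/3$ fit in $N$ bins. No function $U^{(\xi)}$ increases any of the volumes, so $L_2\le(1+5\delta)N+2$.

Finally, let $k\le p$. If $k+1=3j$, then $u^{(k)}(x)=j/k$ and $u^{(k)}(y)=(j-1)/k$. Otherwise both values equal $\lfloor(k+1)/3\rfloor/k\le1/3$. In either case, $2u^{(k)}(x)+u^{(k)}(y)\le1$ and $u^{(k)}(\delta)=0$. Every instance rounded by $u^{(k)}$ or $u^{(k)}\circ U^{(\xi)}$ therefore fits in $N$ bins. Let $N\to\infty$ and then $\delta\to0$. ■

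## 6 Conclusions

The ratio $3/4$ is not a limit of one-parameter dual feasible functions. One more family of step functions gives $4/5$ in linear time after sorting, and the exact limit is $6/7$. With $d$ parameters, the least possible loss is $\Theta(1/d)$. The reductions D1–D3 and the exact solution of instances rounded to a bounded number of volumes do not change this order.

The families of Section 3.2 carry large polylogarithmic factors and are not proposed for computation. The bound $LB_\psi$ is simple to implement, but we have not tested it experimentally. We leave open whether a few closed-form one-parameter families attain $6/7$, and the exact value of $r_d$ for $d\ge2$.
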